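\documentclass[aps,nofootinbib,tightenlines,10pt]{revtex4}
\usepackage{amsmath,amsthm,amsfonts,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{R\'enyi Divergences of Recovery of Order $1/2$ to $1$\\ are Additive up to a Sharp Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berta and Tomamichel [IEEE Trans.~Inf.~Theory 62(4):1758, 2016] proved that the fidelity of recovery is multiplicative. Equivalently, the sandwiched R\'enyi divergence of recovery is additive at order $1/2$. Additivity is known to fail at order one, and we determine how badly it can fail for finite-dimensional systems. For every order $\alpha\in[1/2,1]$ the defect is at most $\log(1+10\theta x)$, where $\theta=2-1/\alpha$ and $x$ is the smaller of the two (finite) divergences. This bound does not involve the dimensions and gives back multiplicativity at $\alpha=1/2$. For fixed $\alpha\in(1/2,1]$ we show that the largest possible defect is $\log x+\gamma_\alpha+o(1)$ as $x\to\infty$, with an explicit constant $\gamma_\alpha$. For $1<\alpha<\infty$ there is no sublinear dimension-free bound. As an application, we find the optimal correction to the relative entropy version of the Fawzi-Renner bound at large conditional mutual information, including its constant term.
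\end{abstract}

\maketitle

\section{Introduction}

A recovery problem is a pair $\cP=(\rho_{AB},\sigma_{AC})$ of finite-dimensional quantum states. The aim is to turn $\sigma_{AC}$ into $\rho_{AB}$ without touching $A$, and the fidelity of recovery~\cite{SW,BT} measures how well this can be done:
\begin{align}
F(\cP):=\max_{\Gamma_{C\to B}}F\big(\rho_{AB},\Gamma(\sigma_{AC})\big)\,.
\end{align}
The maximum runs over quantum channels, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The best known instance is the \emph{tripartite} problem of rebuilding a state $\rho_{ABC}$ from $\rho_{BC}$ with a channel $C\to AC$. For this problem Fawzi and Renner~\cite{FR} proved that $-\log F(\cP)$ is at most the conditional mutual information $I(A\!:\!B|C)_\rho=H(AC)_\rho+H(BC)_\rho-H(ABC)_\rho-H(C)_\rho$. Berta and Tomamichel~\cite{BT} showed that
\begin{align}\label{eq:BT}
F(\cP\otimes\cP')=F(\cP)\cdot F(\cP')
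\end{align}
for any two recovery problems, and used this to simplify the proof of the Fawzi-Renner bound given in~\cite{BHOS}.

The quantity $-\log F$ is the member of order $1/2$ of the family of sandwiched R\'enyi divergences $D_\alpha$~\cite{MDSFT,WWY}, and the member of order one is the Umegaki relative entropy. The R\'enyi divergence of recovery and its regularization are
\begin{align}\label{eq:defR}
R_\alpha(\cP):=\min_{\Gamma_{C\to B}}D_\alpha\big(\rho_{AB}\big\|\Gamma(\sigma_{AC})\big)\,,\qquad R^\infty_\alpha(\cP):=\lim_{n\to\infty}\frac1nR_\alpha(\cP^{\otimes n})\,.
\end{align}
Thus~\eqref{eq:BT} says that $R_{1/2}$ is additive, and~\cite{BT} raises the question of additivity for $\alpha\in(1/2,1]$.

At $\alpha=1$ the answer is negative, as shown by a numerical counterexample of Fawzi and Fawzi~\cite{FF}. Beigi, Rubboli and Tomamichel~\cite{BRT} later gave a single-copy criterion for additivity on the tensor powers of a given state. General positive results have come from changing the quantity. The measured version of $R_\alpha$ is superadditive~\cite{BFT}, and George, Berta and Tomamichel~\cite{GBT} recently constructed a different, exactly additive family that connects $-\log F$ with the conditional mutual information. For $R_\alpha$ itself, the additive error estimates that we know of rest on pinching or on permutation symmetry, and depend on spectra or dimensions (see, e.g.,~\cite{FFF1}).

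Here we extend~\eqref{eq:BT} to the whole interval $\alpha\in[1/2,1]$, with a correction that is independent of the dimensions. We first bound how much of $D_\alpha$ can be lost by measuring (Section~\ref{sec:measured}). From this we obtain, with $\theta=2-1/\alpha$ and whenever both divergences are finite,
\begin{align}\label{eq:intro1}
0\leq R_\alpha(\cP)+R_\alpha(\cP')-R_\alpha(\cP\otimes\cP')\leq\log\Big(1+10\,\theta\min\{R_\alpha(\cP),R_\alpha(\cP')\}\Big)
\end{align}
(Section~\ref{sec:add}). At $\alpha=1/2$ we have $\theta=0$, and this is~\eqref{eq:BT}. We then determine the worst case,
\begin{align}\label{eq:Delta}
\Delta_\alpha(x):=\sup\big\{R_\alpha(\cP)+R_\alpha(\cP')-R_\alpha(\cP\otimes\cP')\,:\ R_\alpha(\cP)<\infty,\ R_\alpha(\cP')\leq x\big\}\,,
\end{align}
up to a vanishing error (Section~\ref{sec:opt}). The supremum is over recovery problems of all finite dimensions. For fixed $\alpha\in(1/2,1]$ and $x\to\infty$, with $s=1/\alpha-1$ and natural logarithms,
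\begin{align}\label{eq:gamma}
\Delta_\alpha(x)=\log x+\gamma_\alpha+o(1)\,,\qquad
\gamma_\alpha:=\begin{dcases}\log\frac{s\sin(\pi s)}{4\pi}-2\int_0^1\log\sin(\pi sv)\,dv&\text{if }\alpha<1\,,\\ 3-2\log(2\pi)&\text{if }\alpha=1\,.\end{dcases}
\end{align}
For $1<\alpha<\infty$ we show instead that $R_\alpha$ can be arbitrarily large while $R^\infty_\alpha$ is arbitrarily small. Finally, a state with conditional mutual information $I$ can be recovered within relative entropy $I+\log I+\gamma_1+o(1)$ as $I\to\infty$, and the constant $\gamma_1$ cannot be lowered (Section~\ref{sec:FR}).

\section{R\'enyi Divergences and Measurements}\label{sec:measured}

All spaces are finite-dimensional and all logarithms are natural. Throughout, $s:=(1-\alpha)/\alpha$ and $\theta:=1-s$. For a state $\rho$ and an operator $\sigma\geq0$ we write
\begin{align}
Q_\alpha(\rho\|\sigma):=\tr\big[(\sigma^{s/2}\rho\,\sigma^{s/2})^\alpha\big]\,,\quad D_\alpha(\rho\|\sigma):=\frac{\log Q_\alpha(\rho\|\sigma)}{\alpha-1}\,,\quad D_1(\rho\|\sigma):=\tr[\rho(\log\rho-\log\sigma)]\,.
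\end{align}
For $\alpha\geq1$ the divergence is $+\infty$ unless $\rho$ is supported on the support of $\sigma$. We use the following standard facts for $\alpha\geq1/2$~\cite{book}. The divergence $D_\alpha$ is additive, lower semicontinuous, monotone under channels and non-increasing in its second argument, and $D_\alpha\to D_1$ as $\alpha\uparrow1$. For a unit vector $\psi$ and $\alpha\neq1$,
\begin{align}\label{eq:pure}
D_\alpha(\psi\|\tau)=-\frac1s\log\bra\psi\tau^s\ket\psi\,.
\end{align}

The measured divergence $D^\bM_\alpha(\rho\|\sigma)$ is the supremum, over all measurements, of the R\'enyi divergence of the outcome distributions. It is at most $D_\alpha$, monotone under channels and non-decreasing in $\alpha$. By Berta, Fawzi and Tomamichel~\cite{BFT},
\begin{align}
e^{(\alpha-1)D^\bM_\alpha(\rho\|\sigma)}&=\inf_{W>0}\big\{\alpha\tr[\rho W^{-s}]+(1-\alpha)\tr[\sigma W]\big\}\qquad(1/2\leq\alpha<1)\,,\label{eq:var}\\
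D^\bM_1(\rho\|\sigma)&=\sup_{W>0}\big\{\tr[\rho\log W]+1-\tr[\sigma W]\big\}\,.\label{eq:var1}
\end{align}

\begin{lemma}\label{lem:uniform}
Let $\alpha\in[1/2,1]$ and let $\rho,\sigma$ be states with $D^\bM_\alpha(\rho\|\sigma)<\infty$. Then $D_\alpha(\rho\|\sigma)<\infty$ and
\begin{align}
D^\bM_\alpha(\rho\|\sigma)\geq D_\alpha(\rho\|\sigma)-\log\big(1+10\,\theta D_\alpha(\rho\|\sigma)\big)\,.
\end{align}
\end{lemma}

The proof groups eigenvalues on a logarithmic scale, a device familiar from pinching arguments~\cite{TH}. To avoid counting the groups we first pass to a purification. This uses the Uhlmann theorem of Fang, Fawzi and Fawzi~\cite[Corollary 4]{FFF2}: for $\alpha\geq1/2$ and any extension $\psi$ of $\rho$, there is an extension $\tau$ of $\sigma$ with $D^\bM_\alpha(\psi\|\tau)=D^\bM_\alpha(\rho\|\sigma)$.

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
The function
\begin{align}\label{eq:g}
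g(x):=\max\{0,\ x-\log(1+10\theta x)\}
\end{align}
is convex and non-negative on $[0,\infty)$ with $g(0)=0$. It is therefore non-decreasing, and it tends to infinity. We may assume $\alpha<1$, since the case $\alpha=1$ follows from $D_1^\bM\geq D_\alpha^\bM$ as $\alpha\uparrow1$. Let $\psi$ purify $\rho$, let $\tau$ be the extension above, and put $D:=D_\alpha(\psi\|\tau)\geq D_\alpha(\rho\|\sigma)$. It suffices to show that $m:=D^\bM_\alpha(\psi\|\tau)\geq g(D)$.

The measurement $\{\proj\psi,1-\proj\psi\}$ and the inequality $\tau\leq\tau^s$ give
\begin{align}
m\geq-\log\bra\psi\tau\ket\psi\geq sD\,.
\end{align}
Hence $D$ is finite and $m\geq D-\theta D$. Since $y\leq\log(1+10y)$ on $[0,3]$, we are done if $\theta D\leq3$.

Suppose that $\theta D>3$. Let $L\in[0,\infty]$ be the outcome of measuring $-\log\tau$ on $\psi$, so that $\E e^{-sL}=e^{-sD}$. For $k=0,1,\ldots$ let $\Pi_k$ be the spectral projector of the event $k\leq\theta L<k+1$, and let $p_k$ be its probability. We keep only those $k$ with $p_k>0$, and denote the conditional expectations of $e^{-L}$ and $e^{-sL}$ on this event by $q_k$ and $m_k$. Then $q_k\leq e^{-k}m_k$ and $m_k^{\theta}\geq e^{-s(k+1)}$, so that
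\begin{align}
q_k^s\leq e^{-sk}\,m_k^{-\theta}\,m_k\leq e^sm_k\,.
\end{align}
Now measure with the rank-one projectors onto the vectors $\Pi_k\psi$, the projector onto $\ker\tau$, and the complement of these. Outcome $k$ has probability $p_k$ under $\psi$ and $q_k$ under $\tau$. Each of the two other outcomes has probability zero under one of the states. Using $\alpha s=1-\alpha$ and H\"older's inequality,
\begin{align}
e^{(\alpha-1)m}\leq\sum_k(p_kq_k^s)^\alpha\leq e^{1-\alpha}\Big(\sum_kp_km_k\,e^{sk/(\theta D)}\Big)^\alpha\Big(\sum_{k\geq0}e^{-k/(\theta D)}\Big)^{1-\alpha}.
\end{align}
As $D>1$, Jensen's inequality bounds the first sum on the right by $\E e^{-s(1-1/D)L}\leq e^{-s(D-1)}$. The second sum is at most $1+\theta D$. Thus $m\geq D-2-\log(1+\theta D)$, and the claim follows from $e^2(1+y)\leq1+10y$ for $y\geq3$.
\end{proof}

The exact constant requires a different argument. For $0<s<1$ consider the probability densities
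\begin{align}\label{eq:beta}
\beta_s(y):=\frac{\sin(\pi s)}{s\,\big(\cosh(2\pi y)+\cos(\pi s)\big)}\,,\qquad\text{with}\qquad\int\beta_s(y)e^{iyu}\,dy=\frac{\sinh(su/2)}{s\sinh(u/2)}=:K_s(u)\,,
\end{align}
and their limit $\beta_0(y):=\pi/(\cosh(2\pi y)+1)$. They appear in Hirschman's inequality~\cite{Hirschman}, which was brought to the study of recovery in~\cite{JRSWW,SBT}. It states that a Hilbert space valued function $G$ that is bounded and continuous on the strip $0\leq\operatorname{Re}z\leq1$, and holomorphic inside it, satisfies
\begin{align}\label{eq:hirschman}
\log\|G(s)\|^2\leq(1-s)\int\beta_{1-s}(y)\log\|G(2iy)\|^2\,dy+s\int\beta_s(y)\log\|G(1+2iy)\|^2\,dy\,.
\end{align}

Our constant comes from the entropy of $\beta_s$. Define
\begin{align}\label{eq:c}
c(s):=-\int\beta_s(y)\log\big(2\pi\beta_s(y)\big)\,dy\qquad(0\leq s<1)\,.
\end{align}
For $s>0$, substitute $\tan(t/2)=\tan(\pi s/2)\tanh(\pi y)$. Then $t$ is uniformly distributed on $(-\pi s,\pi s)$ and
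\begin{align}
s\sin(\pi s)\,\beta_s(y)=\cos t-\cos(\pi s)=2\sin\frac{\pi s+t}2\,\sin\frac{\pi s-t}2\,.
\end{align}
This identifies $c(s)$ with the first line of~\eqref{eq:gamma}. By dominated convergence, $c(0)=\lim_{s\downarrow0}c(s)=2-2\log(2\pi)$. Therefore $\gamma_\alpha=c(s)$ for $\alpha<1$, whereas $\gamma_1=c(0)+1$.

\begin{lemma}\label{lem:sharp}
For every $\alpha\in(1/2,1]$ there are constants $C_\alpha$ and $\delta_\alpha$, depending only on $\alpha$, with the following property. If $\delta\geq\delta_\alpha$ and $\rho,\sigma$ are states with $D^\bM_\alpha(\rho\|\sigma)\leq\delta$, then
\begin{align}
D_\alpha(\rho\|\sigma)\leq D^\bM_\alpha(\rho\|\sigma)+\log\delta+\gamma_\alpha+C_\alpha\delta^{-1/3}\,.
\end{align}
\end{lemma}

This time we construct the extension of $\sigma$ explicitly, from the optimality condition in~\eqref{eq:var}. It is an average of rotated states, similar in form to an extension used by Mazzola, Sutter and Renner~\cite{MSR}.

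\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
A weak depolarizing channel does not increase $D^\bM_\alpha$, and $D_\alpha$ is lower semicontinuous. We may therefore assume $\rho,\sigma>0$. Let $\alpha<1$ for now, and put $m:=D^\bM_\alpha(\rho\|\sigma)$.

\emph{Step 1: the extension.} The function in~\eqref{eq:var} diverges when $\|W\|$ or $\|W^{-1}\|$ does, so it has a minimizer $W=\sum_j\lambda_j\Pi_j$. Here the $\lambda_j$ are the distinct eigenvalues. The derivative vanishes at $W$, and by the divided difference formula this reads
\begin{align}\label{eq:stationary}
\sigma=\sum_{j,k}\frac{\lambda_j^{-s}-\lambda_k^{-s}}{s(\lambda_k-\lambda_j)}\,\Pi_j\rho\,\Pi_k=\sum_{j,k}(\lambda_j\lambda_k)^{-(1+s)/2}K_s\Big(\log\frac{\lambda_j}{\lambda_k}\Big)\Pi_j\rho\,\Pi_k\,,
\end{align}
where the terms with $j=k$ are understood as limits. With $p_j:=\tr[\rho\,\Pi_j]$, the minimum in~\eqref{eq:var} equals $\sum_jp_j\lambda_j^{-s}$. Hence $r_j:=e^{(1-\alpha)m}p_j\lambda_j^{-s}$ is a probability vector. Setting $u_j:=\log\lambda_j+(1-\alpha)m$, we have $p_j=r_je^{s(u_j-m)}$ and $\tr[\sigma\Pi_j]=p_j\lambda_j^{-1-s}=r_je^{-u_j}$. The random variable $U$ that equals $u_j$ with probability $r_j$ thus satisfies
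\begin{align}\label{eq:moments}
\E e^{-U}=1\qquad\text{and}\qquad\E e^{s(U-m)}=1\,.
\end{align}

Let $\psi$ purify $\rho$, and define $\tau$ by the right-hand side of~\eqref{eq:stationary} with $\proj\psi$ in place of $\rho$. Its marginal is $\sigma$. In terms of the orthonormal vectors $e_j:=\Pi_j\psi/\sqrt{p_j}$, equation~\eqref{eq:beta} gives
\begin{align}\label{eq:tau}
\tau=\int\beta_s(\xi)\proj{v_\xi}\,d\xi\,,\qquad v_\xi:=\sum_j\sqrt{r_j}\,e^{-u_j/2+i\xi u_j}\,e_j\,.
\end{align}
So $\tau$ is a state and $D_\alpha(\rho\|\sigma)\leq D_\alpha(\psi\|\tau)$. From here on we work on the span of the $e_j$, where $\tau$ is invertible because the $u_j$ are distinct.

\emph{Step 2: interpolation.} Let $\nu=e^{-\varphi}$ be a probability density on $\mathbb R$ with exponentially decaying tails. Assume that $\varphi$ is holomorphic near the strip $|\operatorname{Im}u|\leq\pi$ and that $|\varphi'|\leq\kappa$ on this strip. We claim that
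\begin{align}\label{eq:key}
D_\alpha(\psi\|\tau)\leq m+\E\varphi(U)+c(s)+B_s\kappa\,,\qquad B_s:=\frac{2\pi}{1+\cos(\pi s)}\int\beta_s(y)\,|1+2iy|\,dy\,.
\end{align}
We apply~\eqref{eq:hirschman} to $G(z):=\tau^{-z/2}f(z)$, where
\begin{align}
f(z):=\sum_j\sqrt{r_j}\,\big(\nu(u_j)e^{-u_j}\big)^{z/2}e_j\,.
\end{align}
On the left edge of the strip, $\|G(2iy)\|=1$. For the right edge, fix $y$ and write $\chi(u):=e^{-(1/2+iy)\varphi(u)}=\int\hat\chi(\xi)e^{i\xi u}d\xi$. Then $f(1+2iy)=\int\hat\chi(\xi)\,v_{\xi-y}\,d\xi$. By~\eqref{eq:tau} and the Cauchy-Schwarz inequality, every vector $\zeta$ satisfies
\begin{align}
|\langle\zeta|f(1+2iy)\rangle|^2\leq\bra\zeta\tau\ket\zeta\cdot J\,,\qquad J:=\int\frac{|\hat\chi(\xi)|^2}{\beta_s(\xi-y)}\,d\xi\,.
\end{align}
The choice $\zeta=\tau^{-1}f(1+2iy)$ shows that $\|G(1+2iy)\|^2\leq J$.

To bound $J$, put $\eta:=\pi\kappa|1+2iy|$. For real $u,v$ with $|v|\leq\pi$ we have $|\chi(u+iv)|^2\leq e^\eta\nu(u)$. Shifting the contour to $\operatorname{Im}u=\pm\pi$ and using Plancherel's theorem,
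\begin{align}
\int|\hat\chi(\xi)|^2d\xi=\frac1{2\pi}\qquad\text{and}\qquad\int|\hat\chi(\xi)|^2e^{\pm2\pi\xi}d\xi\leq\frac{e^\eta}{2\pi}\,.
\end{align}
The explicit form of $1/\beta_s$ now yields
\begin{align}
J\leq\frac{s\,\big(e^\eta\cosh(2\pi y)+\cos(\pi s)\big)}{2\pi\sin(\pi s)}\leq\frac1{2\pi\beta_s(y)}\exp\Big(\frac{2\eta}{1+\cos(\pi s)}\Big)\,.
\end{align}
The last step holds because, for $\eta\geq0$, the logarithmic derivative of the middle expression with respect to $\eta$ is at most $2/(1+\cos(\pi s))$. Hirschman's inequality therefore gives $\|G(s)\|^2\leq e^{s(c(s)+B_s\kappa)}$. On the other hand, by the Cauchy-Schwarz and Jensen inequalities,
\begin{align}
\bra\psi\tau^s\ket\psi\cdot\|G(s)\|^2\geq|\langle\psi|f(s)\rangle|^2=e^{-sm}\big(\E\,\nu(U)^{s/2}\big)^2\geq e^{-s(m+\E\varphi(U))}\,.
\end{align}
Together with~\eqref{eq:pure} this proves~\eqref{eq:key}.

\emph{Step 3: the density.} Put $\eps:=\delta^{-1/3}$, $h:=\delta^{2/3}$ and $S(u):=\log(1+e^{\eps u})$. For $\delta\geq8$ the function $S$ is holomorphic near $|\operatorname{Im}u|\leq\pi$ and satisfies $|S'|\leq\eps$ on that strip. For real $u$ we also have $S(u)\leq e^{\eps u}$. Both choices of $\varphi$ below are thus admissible with $\kappa=2\eps$.

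For fixed $\alpha<1$ we take a smoothed uniform density,
\begin{align}
\varphi(u)=\log Z+S(-u-h)+S(u-\delta-h)\,,\qquad Z=\frac{\delta+2h}{1-e^{-\eps(\delta+2h)}}\,.
\end{align}
Once $\eps\leq s$, Jensen's inequality,~\eqref{eq:moments} and $m\leq\delta$ give $\E e^{-\eps U}\leq1$ and $\E e^{\eps(U-\delta)}\leq1$. Hence $\E\varphi(U)\leq\log Z+2e^{-\eps h}=\log\delta+O(\delta^{-1/3})$, and~\eqref{eq:key} proves the lemma for $\alpha<1$.

For order one, suppose that $D_1^\bM(\rho\|\sigma)\leq\delta$. We apply~\eqref{eq:key} at each order $\alpha\in[2/3,1)$ with a smoothed exponential density,
\begin{align}
\varphi(u)=\log Z+\frac{u+h}\delta+S(-u-h)\,,\qquad Z=\frac{\pi}{\eps\sin(\pi/(\eps\delta))}\,.
\end{align}
By~\eqref{eq:moments} we have $\E U\leq m\leq D^\bM_1(\rho\|\sigma)\leq\delta$ and $\E e^{-\eps U}\leq1$. Thus $\E\varphi(U)\leq\log\delta+1+O(\delta^{-1/3})$, uniformly in $\alpha$. Moreover, $B_s$ is bounded for $s\leq1/2$, since there $\beta_s(y)\leq\pi/\cosh(2\pi y)$. Letting $\alpha\uparrow1$ completes the proof.
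\end{proof}

\section{The Divergence of Recovery is Almost Additive}\label{sec:add}

Let $R^\bM_\alpha$ be defined as in~\eqref{eq:defR} with $D^\bM_\alpha$ in place of $D_\alpha$. Both minima are attained, by lower semicontinuity. It is shown in~\cite{BFT} that $R^\bM_\alpha$ is superadditive. Using that fact would cost one correction term for each factor. To pay only once, we measure only one factor, in the manner of Piani's inequality for the relative entropy of entanglement~\cite{Piani}.

\begin{lemma}\label{lem:chain}
For $\alpha\in[1/2,1]$ and any recovery problems $\cP=(\rho_{AB},\sigma_{AC})$ and $\cP'=(\rho'_{A'B'},\sigma'_{A'C'})$,
\begin{align}
R_\alpha(\cP\otimes\cP')\geq R_\alpha(\cP)+R^\bM_\alpha(\cP')\,.
\end{align}
\end{lemma}

\begin{proof}
For $W>0$ on $A'B'$ let $h(W):=\max_{\Gamma'}\tr[W\,\Gamma'(\sigma')]$, where $\Gamma'$ runs over channels $C'\to B'$. Put $\Phi(W):=-\frac1s\log\tr[\rho'W^{-s}]$ if $\alpha<1$, and $\Phi(W):=\tr[\rho'\log W]$ if $\alpha=1$. The expressions in~\eqref{eq:var} and~\eqref{eq:var1} are convex and concave in $W$, respectively, and affine in the second state. As in~\cite{BFT}, Sion's minimax theorem followed by an optimization over the scale of $W$ gives
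\begin{align}\label{eq:dual}
R^\bM_\alpha(\cP')=\sup_{W>0}\big\{\Phi(W)-\log h(W)\big\}\,.
\end{align}

Fix $W$ and a channel $\Gamma_{CC'\to BB'}$. Let $X:=\Gamma(\sigma\otimes\sigma')$ and $Y_{AB}:=\tr_{A'B'}[(1\otimes W)X]$. Then $Y=\Lambda(\sigma_{AC})$ for the completely positive map
\begin{align}
\Lambda_{C\to B}(Z):=\tr_{A'B'}\big[(1\otimes W)\,\Gamma(Z\otimes\sigma')\big]\,.
\end{align}
For every state $Z_C$, the map $\tr_B\Gamma(Z\otimes\,\cdot\,)$ is a channel $C'\to B'$, and so $\tr\Lambda(Z)\leq h(W)$. Thus $\Lambda/h(W)$ is trace non-increasing and can be completed to a channel $\Gamma_0$. This gives $Y\leq h(W)\,\Gamma_0(\sigma)$ and
\begin{align}\label{eq:Y}
D_\alpha(\rho\|Y)\geq R_\alpha(\cP)-\log h(W)\,.
\end{align}

Next write $W=\sum_j\lambda_j\proj j$, $a_j:=\bra j\rho'\ket j$ and $X_j:=\bra jX\ket j$, so that $Y=\sum_j\lambda_jX_j$. We apply data processing twice, first to measure $j$ and then to discard it. For $\alpha<1$, the function $Q_\alpha$ is homogeneous of degrees $\alpha$ and $1-\alpha$ in its arguments, and hence
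\begin{align}
Q_\alpha(\rho\otimes\rho'\|X)\leq\sum_jQ_\alpha(a_j\rho\|X_j)=\sum_jQ_\alpha(a_j\lambda_j^{-s}\rho\|\lambda_jX_j)\leq\big(\tr[\rho'W^{-s}]\big)^\alpha Q_\alpha(\rho\|Y)\,.
\end{align}
For $\alpha=1$ the same steps read
\begin{align}
D_1(\rho\otimes\rho'\|X)\geq\sum_ja_j\log\lambda_j+\sum_jD_1(a_j\rho\|\lambda_jX_j)\geq\tr[\rho'\log W]+D_1(\rho\|Y)\,.
\end{align}
In both cases $D_\alpha(\rho\otimes\rho'\|X)\geq\Phi(W)+D_\alpha(\rho\|Y)$. The claim follows from~\eqref{eq:Y} and~\eqref{eq:dual}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha\in[1/2,1]$ and $\theta=2-1/\alpha$. For any recovery problems with $R_\alpha(\cP),R_\alpha(\cP')<\infty$,
\begin{align}\label{eq:main}
0\leq R_\alpha(\cP)+R_\alpha(\cP')-R_\alpha(\cP\otimes\cP')\leq\log\Big(1+10\,\theta\min\{R_\alpha(\cP),R_\alpha(\cP')\}\Big)\,.
\end{align}
Moreover, for all $n\geq1$,
\begin{align}\label{eq:rate}
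0\leq R_\alpha(\cP^{\otimes n})-nR^\infty_\alpha(\cP)\leq\log\big(1+10\,\theta\,nR_\alpha(\cP)\big)\,.
\end{align}
\end{theorem}

\begin{proof}
Product channels show that $R_\alpha$ is subadditive, which gives both lower bounds. Apply Lemma~\ref{lem:uniform} to the output of a channel that attains $R^\bM_\alpha(\cP')$. As the function $g$ in~\eqref{eq:g} is non-decreasing,
\begin{align}\label{eq:RM}
R^\bM_\alpha(\cP')\geq R_\alpha(\cP')-\log\big(1+10\,\theta R_\alpha(\cP')\big)\,.
\end{align}
Now~\eqref{eq:main} follows from Lemma~\ref{lem:chain} and the symmetry between $\cP$ and $\cP'$. Iterating Lemma~\ref{lem:chain} gives $R_\alpha(\cP^{\otimes nk})\geq kR^\bM_\alpha(\cP^{\otimes n})$ for all $k$, and so $nR^\infty_\alpha(\cP)\geq R^\bM_\alpha(\cP^{\otimes n})$. Then~\eqref{eq:rate} follows from~\eqref{eq:RM} with $\cP'=\cP^{\otimes n}$ and subadditivity.
\end{proof}

\section{The Logarithmic Correction is Optimal}\label{sec:opt}

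We now determine the worst-case defect $\Delta_\alpha$ from~\eqref{eq:Delta} for large arguments.

\begin{theorem}\label{thm:opt}
(a) Let $\alpha\in(1/2,1]$ be fixed. As $x\to\infty$, both $\Delta_\alpha(x)$ and $\sup\{R_\alpha(\cP)-R^\infty_\alpha(\cP):R_\alpha(\cP)\leq x\}$ are equal to
\begin{align}
\log x+\gamma_\alpha+o(1)\,.
\end{align}
(b) Let $1<\alpha<\infty$. For every $\eta>0$ there is a tripartite problem with $1/\eta\leq R_\alpha(\cP)<\infty$ and $R^\infty_\alpha(\cP)\leq\eta$. In particular, $\limsup_{x\to\infty}\Delta_\alpha(x)/x\geq1$.
\end{theorem}

For example, $\gamma_{2/3}=-\log(2\pi)$. Formula~\eqref{eq:gamma} also shows that $\gamma_\alpha-\log\theta\to0$ as $\alpha\downarrow1/2$, so the factor $\theta$ in Theorem~\ref{thm:main} has the right order. For the proof we construct problems in which the diagonal of the recovered state is constrained. The first lemma limits what its off-diagonal entries can achieve. For $0\leq s<1$ and $w>0$ let
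\begin{align}
\bar\beta_s(y):=\sum_{n\in\mathbb Z}\beta_s\Big(y+\frac{2\pi n}w\Big)\,,\qquad E_s(w):=\int\beta_s(y)\log\Big(\frac{2\pi}w\,\bar\beta_s(y)\Big)dy\,.
\end{align}
For fixed $s$ and $w\leq1$, the function $\bar\beta_s$ lies between $\beta_s$ and a constant, and it tends to $\beta_s$ pointwise as $w\to0$. By dominated convergence,
\begin{align}\label{eq:Elimit}
\lim_{w\to0}\big(-\log w-E_s(w)\big)=c(s)\,.
\end{align}

\begin{lemma}\label{lem:pinch}
Let $t=\diag(t_1,\ldots,t_N)>0$ be such that $\log(t_j/t_k)$ is a non-zero integer multiple of $w$ for all $j\neq k$. Let $T\geq0$ satisfy $T_{kk}\leq t_k$ for all $k$. Then, for every $\alpha\in(1/2,\infty)$ and every unit vector $\psi$,
\begin{align}
D_\alpha(\psi\|T)\geq D_\alpha(\psi\|t)-E_{|s|}(w)\,.
\end{align}
\end{lemma}

\begin{proof}
We first show that
\begin{align}\label{eq:fractional}
T^s\leq e^{sE_s(w)}\,t^s\qquad\text{for }0<s<1\,.
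\end{align}
Fix a vector $v\neq0$. Put $Z:=\bra vt^s\ket v$ and $G(z):=T^{z/2}t^{(s-z)/2}v$, with powers of $T$ taken on its support. Then $\|G(s)\|^2=\bra vT^s\ket v$ and $\|G(2iy)\|^2\leq Z$. The function $P(y):=\|G(1+2iy)\|^2$ has period $2\pi/w$, and its mean over one period is $\sum_k|v_k|^2t_k^{s-1}T_{kk}\leq Z$. Jensen's inequality for the density $\bar\beta_s$ on one period gives
\begin{align}
\int\beta_s\log P=\int_0^{2\pi/w}\bar\beta_s\log\frac P{\bar\beta_s}+\int\beta_s\log\bar\beta_s\leq\log\frac{2\pi Z}w+\int\beta_s\log\bar\beta_s=\log Z+E_s(w)\,.
\end{align}
Hence~\eqref{eq:fractional} follows from~\eqref{eq:hirschman}.

For $\alpha<1$ the lemma is now immediate from~\eqref{eq:pure}. For $\alpha=1$ we let $s\downarrow0$ and use $E_s(w)\to E_0(w)$, which holds by dominated convergence. For $\alpha>1$ we may assume that $\psi$ lies in the support of $T$. Then~\eqref{eq:fractional} with exponent $|s|$ implies $\bra\psi T^{-|s|}\ket\psi\geq e^{-|s|E_{|s|}(w)}\bra\psi t^{-|s|}\ket\psi$, which is the claim.
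\end{proof}

Our problems are specified by two positive probability vectors $p,p'$ of length $N$ and by positive integers $M_1,\ldots,M_N$ and $d$. For $k=1,\ldots,N$ let $a_k\in\{1,\ldots,M_k\}$, $z_k\in\{1,\ldots,d\}$ and $\eps_k\in\{\pm1\}$ be independent and uniform. Write $b:=(a,z,\eps)$, and let $a_{-k}$ be the string $a$ without its $k$-th entry. The system $C$ has an orthonormal basis $\ket{k,a_{-k},z_k}$, and we call $k$ the sector. Let
\begin{align}
\ket{\psi_b}:=\sum_k\eps_k\sqrt{p_k}\,\ket{k,a_{-k},z_k}\,,
\end{align}
and define $\psi'_b$ in the same way from $p'$. The problem $\cP$ is to obtain
\begin{align}\label{eq:family}
\rho_{ABC}:=\E\big[\proj a_A\otimes\proj b_B\otimes\proj{\psi_b}_C\big]\qquad\text{from}\qquad\sigma_{BC}:=\E\big[\proj b_B\otimes\proj{\psi'_b}_C\big]
\end{align}
with a channel $C\to AC$. In sector $k$ the channel has to guess $a_k$, and the labels $z_k$ prevent it from moving weight between sectors.

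If $p'=p$, then $\sigma_{BC}=\rho_{BC}$ and the problem is tripartite. We have $H(ABC)_\rho=H(BC)_\rho$, and the random signs make $\rho_{AC}$ diagonal. Therefore
\begin{align}\label{eq:cmi}
I(A\!:\!B|C)_\rho=H(AC)_\rho-H(C)_\rho=\sum_kp_k\log M_k\,.
\end{align}

Let $q_k:=p'_k/M_k$, and write $\sqrt p$ for the unit vector with entries $\sqrt{p_k}$. We identify $p$ and $q$ with diagonal matrices. By~\eqref{eq:pure}, or directly if $\alpha=1$,
\begin{align}\label{eq:split}
D_\alpha(\sqrt p\,\|q)=D_\alpha(p\|q)+H_{1/\alpha}(r)\,,\qquad r_k\propto p_k^\alpha q_k^{1-\alpha}\,,
\end{align}
where $H_{1/\alpha}(r)$ is the R\'enyi entropy of the probability vector $r$. The next lemma shows that a single copy pays this entropy, up to the saving in Lemma~\ref{lem:pinch}, while the regularization does not pay it.

\begin{lemma}\label{lem:family}
Let $\alpha\in(1/2,\infty)$. The problem~\eqref{eq:family} satisfies $R_\alpha(\cP)\leq D_\alpha(\sqrt p\,\|q)$ and $R^\infty_\alpha(\cP)\leq D_\alpha(p\|q)$. If $t$ is as in Lemma~\ref{lem:pinch} and $t_k\geq q_k+1/d$ for all $k$, then
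\begin{align}\label{eq:lower}
R_\alpha(\cP)\geq D_\alpha(\sqrt p\,\|t)-E_{|s|}(w)\,.
\end{align}
\end{lemma}

\begin{proof}
Let $P_{k,a}$ project onto the span of the $d$ vectors $\ket{k,a_{-k},z_k}$. The operators $\ket a_A\otimes\sum_kM_k^{-1/2}P_{k,a}$, indexed by $a$, are the Kraus operators of a channel $C\to AC$. On $n$ copies, first measure the type $\ell$ of the string of sectors, and then apply this channel to each copy.

Fix the value $b^n$ in $B^n$. Let $P_\ell$ and $Q_\ell$ be the weights of the type $\ell$ under $p^{\otimes n}$ and $q^{\otimes n}$. The vectors $\psi_{b^n}$ and $\psi'_{b^n}$ have the same normalized component $\phi_\ell$ of type $\ell$, and the target is $\ket{a^n}\otimes\sum_\ell\sqrt{P_\ell}\,\phi_\ell$. The output is block diagonal in $A^n$, and its block at the correct value $a^n$ is $\sum_\ell Q_\ell\proj{\phi_\ell}$. The resulting divergence does not depend on $b^n$. By~\eqref{eq:split} and $D_\alpha(P\|Q)=nD_\alpha(p\|q)$,
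\begin{align}
R_\alpha(\cP^{\otimes n})\leq D_\alpha(\sqrt P\,\|Q)\leq nD_\alpha(p\|q)+N\log(n+1)\,.
\end{align}
The first inequality at $n=1$ and the limit $n\to\infty$ give the two upper bounds.

For the lower bound, define isometries $V_b\ket k:=\eps_k\ket a_A\ket{k,a_{-k},z_k}_C$. The completely positive, trace non-increasing map $X\mapsto\sum_bV_b^\dagger\bra bX\ket bV_b$ sends $\rho_{ABC}$ to $\proj{\sqrt p}$. For any channel $\Gamma_{C\to AC}$, it sends $\Gamma(\sigma_{BC})$ to $T:=\E\big[V_b^\dagger\,\Gamma(\proj{\psi'_b})V_b\big]$. Completing the map to a channel with an orthogonal failure flag, we get $D_\alpha(\rho\|\Gamma(\sigma))\geq D_\alpha(\sqrt p\,\|T)$.

The projector onto $V_b\ket k$ does not depend on the signs. Averaging over them gives
\begin{align}
T_{kk}=\sum_lp'_l\ \E\,\bra kV_b^\dagger\,\Gamma\big(\proj{l,a_{-l},z_l}\big)V_b\ket k\,.
\end{align}
For $l=k$ the input of $\Gamma$ does not depend on $a_k$, while the vectors $V_b\ket k$ for different $a_k$ are orthogonal. This expectation is therefore at most $1/M_k$. For $l\neq k$ the same argument with $z_k$ gives $1/d$. Thus $T_{kk}\leq q_k+1/d\leq t_k$, and Lemma~\ref{lem:pinch} applies.
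\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
If $R_\alpha(\cP)\leq x$, then $R_\alpha(\cP^{\otimes(n+1)})-R_\alpha(\cP^{\otimes n})\geq R_\alpha(\cP)-\Delta_\alpha(x)$ for all $n\geq1$. Averaging over $n$ gives, at every order,
\begin{align}\label{eq:gapDelta}
R_\alpha(\cP)-R^\infty_\alpha(\cP)\leq\Delta_\alpha(x)\,.
\end{align}
For $\alpha\in(1/2,1]$, Lemma~\ref{lem:chain} bounds the defect in~\eqref{eq:Delta} by $R_\alpha(\cP')-R^\bM_\alpha(\cP')$. Applying Lemma~\ref{lem:sharp} with $\delta=x$ to the output of a channel that attains $R^\bM_\alpha(\cP')$, we get
\begin{align}
\Delta_\alpha(x)\leq\log x+\gamma_\alpha+C_\alpha x^{-1/3}\qquad(x\geq\delta_\alpha)\,.
\end{align}
It remains to find problems for which the left-hand side of~\eqref{eq:gapDelta} is large. In each case below $t_k>q_k$ for all $k$, and we take $d$ large enough for~\eqref{eq:lower} to hold.

\emph{Case $1/2<\alpha<1$.} Fix $w\in(0,1)$ and let $N:=\lfloor(x+\log w)/w\rfloor$. Take $M_k=1$, $p_k\propto e^{skw}$, $p'_k=q_k\propto e^{-kw}$ and $t=(1+1/N)\,q$. By Lemma~\ref{lem:family} and $\sum_{k\geq1}e^{-kw}\leq1/w$,
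\begin{align}
R_\alpha(\cP)\leq-\log q_N\leq Nw-\log w\leq x\,.
\end{align}
The vector $r$ in~\eqref{eq:split} is uniform. Hence, as $x\to\infty$,
\begin{align}
R_\alpha(\cP)-R^\infty_\alpha(\cP)\geq\log N-\log(1+1/N)-E_s(w)=\log x-\log w-E_s(w)+o(1)\,.
\end{align}
Letting $w\to0$ afterwards and using~\eqref{eq:Elimit} proves (a) for these orders.

\emph{Case $\alpha=1$.} Fix $w\in(0,1)$, and for large $L$ let $N:=\lceil L^2\rceil$. Take
\begin{align}
p'_k=p_k\propto e^{-kw/L}\,,\qquad u_k:=\sqrt L+kw(1-1/L)\,,\qquad M_k:=\lceil e^{u_k}\rceil\,,\qquad t_k:=(1+1/L)\,p_ke^{-u_k}\,.
\end{align}
Then $t_k\propto e^{-kw}$ and $0\leq\log M_k-u_k\leq e^{-\sqrt L}$. As $L\to\infty$, the truncated geometric distribution $p$ satisfies $\sum_kp_ku_k=L(1+o(1))$ and $H(p)=\log(L/w)+1+o(1)$. By~\eqref{eq:cmi}, the conditional mutual information is $I=D_1(p\|q)=\sum_kp_ku_k+o(1)$. Lemma~\ref{lem:family} gives $R_1^\infty(\cP)\leq I$, as well as $R_1(\cP)\leq I+H(p)=L(1+o(1))$ and
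\begin{align}\label{eq:example1}
R_1(\cP)\geq I+H(p)-E_0(w)-o(1)=I+\log I+1-\log w-E_0(w)-o(1)\,.
\end{align}
Choose $L=(1-w)x$, so that $R_1(\cP)\leq x$ for large $x$ and $\log I=\log x+\log(1-w)+o(1)$. Letting first $x\to\infty$ and then $w\to0$ gives the constant $1+c(0)=\gamma_1$. This completes (a).

\emph{Case $\alpha>1$.} Fix $\kappa\in(0,1/2)$ and label the sectors by $k=0,\ldots,N$. Let $r_0:=1-\kappa$ and $r_k:=\kappa/N$ for $k\geq1$. Take $M_k=2^k$ and $p'_k=p_k\propto r_k2^{-(\alpha-1)k}$, so that $r$ is the vector in~\eqref{eq:split}. Then
\begin{align}
0\leq R^\infty_\alpha(\cP)\leq D_\alpha(p\|q)=\frac{\log(p_0/r_0)}{\alpha-1}\leq\frac{-\log(1-\kappa)}{\alpha-1}\,.
\end{align}
Let $t_k$ be the integer power of two in $[2q_k,4q_k)$. These numbers are distinct because $q_k\geq2q_{k+1}$. By~\eqref{eq:lower} and~\eqref{eq:split},
\begin{align}
R_\alpha(\cP)\geq H_{1/\alpha}(r)-\log4-E_{|s|}(\log2)\geq\log N+\frac{\log\kappa}{\alpha-1}-\log4-E_{|s|}(\log2)\,.
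\end{align}
Choosing $\kappa$ small and then $N$ large proves the first claim in (b). The second follows from~\eqref{eq:gapDelta} with $x=R_\alpha(\cP)$.
\end{proof}

\section{The Fawzi-Renner Bound with an Optimal Correction}\label{sec:FR}

Li and Winter~\cite{LW} asked whether the Fawzi-Renner bound holds with $R_1$ in place of $R_{1/2}$, and the counterexample in~\cite{FF} shows that it does not. It does hold for the measured relative entropy~\cite{BHOS}. More precisely, Sutter, Berta and Tomamichel~\cite{SBT} proved that every state $\rho_{ABC}$ satisfies
\begin{align}\label{eq:SBT}
I(A\!:\!B|C)_\rho\geq D^\bM_1\big(\rho_{ABC}\big\|\Gamma^*(\rho_{BC})\big)\,,\qquad\Gamma^*(X):=\int\beta_0(y)\,\rho_{AC}^{\frac12+iy}\big(1_A\otimes\rho_C^{-\frac12-iy}X\rho_C^{-\frac12+iy}\big)\rho_{AC}^{\frac12-iy}\,dy\,.
\end{align}
Here $\Gamma^*$ is the universal recovery map of~\cite{JRSWW}, with powers taken on the supports. An exact expression for the slack in~\eqref{eq:SBT} was recently given by Yang~\cite{Yang}. Our results determine the price of removing the measurement when the conditional mutual information is large.

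\begin{theorem}\label{thm:FR}
Let $\rho_{ABC}$ be a state. Write $I:=I(A\!:\!B|C)_\rho$ and $D^*_\alpha:=D_\alpha(\rho_{ABC}\|\Gamma^*(\rho_{BC}))$. Then
\begin{align}\label{eq:FR1}
I\geq D^*_\alpha-\log(1+10\,\theta D^*_\alpha)\qquad\text{for all }\alpha\in[1/2,1]\,.
\end{align}
With the universal constants $C_1$ and $\delta_1$ of Lemma~\ref{lem:sharp}, we also have
\begin{align}\label{eq:FR2}
D^*_1\leq I+\log I+3-2\log(2\pi)+C_1I^{-1/3}\qquad\text{whenever }I\geq\delta_1\,.
\end{align}
Conversely, there is a sequence of states with $I\to\infty$ along which
\begin{align}\label{eq:FR3}
\min_{\Gamma_{C\to AC}}D_1\big(\rho_{ABC}\big\|\Gamma(\rho_{BC})\big)\geq I+\log I+3-2\log(2\pi)-o(1)\,.
\end{align}
\end{theorem}

\begin{proof}
By~\eqref{eq:SBT} and monotonicity in the order, $D^\bM_\alpha(\rho_{ABC}\|\Gamma^*(\rho_{BC}))\leq I$ for all $\alpha\leq1$. Lemma~\ref{lem:uniform} gives~\eqref{eq:FR1}, and Lemma~\ref{lem:sharp} with $\delta=I$ gives~\eqref{eq:FR2}. The problems in~\eqref{eq:example1} are tripartite. Taking a sequence $w\to0$, with $L$ large enough for each $w$, we obtain~\eqref{eq:FR3} from~\eqref{eq:Elimit}.
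\end{proof}

At $\alpha=1/2$, inequality~\eqref{eq:FR1} is the Fawzi-Renner bound. By~\eqref{eq:FR2} and~\eqref{eq:FR3}, in the worst case at large $I$ the explicit map $\Gamma^*$ matches the best recovery channel up to $o(1)$.

\section{Conclusion}

The multiplicativity theorem of~\cite{BT} is the endpoint of a dimension-free inequality that holds at all orders between $1/2$ and $1$ (Theorem~\ref{thm:main}). At each fixed order in $(1/2,1]$ we found the largest possible defect for large divergences up to a vanishing error, and we showed that no comparable inequality holds at finite orders above one (Theorem~\ref{thm:opt}). The same constant $\gamma_1$ governs the relative entropy version of the Fawzi-Renner bound (Theorem~\ref{thm:FR}).

Several questions remain open. We have not determined $\Delta_\alpha(x)$ at finite $x$, and the factor $10$ in~\eqref{eq:main} is not optimized. The constant $\gamma_\alpha$ jumps by one at $\alpha=1$, because the extremal density in Lemma~\ref{lem:sharp} changes from uniform to exponential. It would be interesting to describe this transition when $(1-\alpha)x$ is held fixed. Finally, our extremal problems for $\alpha<1$ have $p'\neq p$, so for these orders we have not established that the same constant is attained within the class of tripartite problems.

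\end{document}
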